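\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Sharp limits on the value of de-synchronizing identical thermal loads under stochastic renewable sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how much can be gained by de-synchronizing identical thermal loads that absorb intermittent wind power. The loads have first-order linear dynamics, continuously adjustable power and a common initial temperature. They share a randomly changing comfort limit, and must run at full power whenever they are above it. Wind is either all-or-nothing or allotted per load. Sharma, Xie and Kumar observed that it can then pay to keep the temperatures apart. In the first part, we prove that for quadratic costs of grid power and discomfort, the best lockstep policy costs at most $(3+\sqrt5)/2\approx2.618$ times the centralized optimum. This holds for every population size and all wind and comfort processes, and over this class the constant is best possible. We also find the sharp constant when the power cost has any exponent $p>1$.

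In the second part, we show that any policy can be imitated causally by $K$ equal synchronized groups that draw at most $1+1/K$ times its power, with no more discomfort, on every sample path. Hence a control problem with $O(1/\epsilon)$ temperatures solves the problem for any number of loads to relative error $\epsilon$, and the loads need send no messages. For the quadratic cost, order $1/\epsilon$ groups are necessary in the worst case. Lastly, for two-state Markov wind and comfort we give parameters for which de-synchronization gains a factor approaching at least two, and others for which every staggered threshold policy is worse than a lockstep policy by an arbitrarily large factor.
\end{abstract}

\section{Introduction}
The growth of wind and solar generation has created a need for loads that can follow an uncertain supply. Air conditioners are natural candidates, since a building that is cooled while the wind blows can go without power for a while after it stops \cite{callaway}. A recurring concern is that loads which respond to the same signal come to act together. Protocols that prevent or undo the alignment of their on/off cycles are given in \cite{kundu}, \cite{bendtsen}.

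Sharma, Xie and Kumar \cite{sxk}, continuing \cite{sxk1}, \cite{sxk2}, identified a reason to de-synchronize that remains even when power is continuously adjustable. Users may lower their comfort limits at the same moment, and every load caught above the new limit then runs at full power. Keeping identical loads at different temperatures hedges against this surge. They attribute the effect to local concavity of the cost-to-go function. Since the Hamilton--Jacobi--Bellman (HJB) equation has one state variable per load, they go on to optimize within a class of threshold policies, which require no information from the loads.

This leaves three questions open. The first is how much de-synchronization is worth. In a convex symmetric team it is worth nothing \cite{sanjari}, while in a general team identical control laws can be arbitrarily bad \cite{arabneydi}. Forced cooling makes the present problem non-convex, and the rated power can be far larger than the average demand. One might therefore expect an unbounded gain. We show that, for the model of Section~II with a quadratic cost, the supremum of the gain over all environments and population sizes is exactly the square of the golden ratio.

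The second question is whether the centralized optimum can be approached without a state that grows with the population. General results on aggregative optimization bound the gap to a convex relaxation, through the Shapley--Folkman lemma \cite{aubin} or through independent sampling \cite{bonnans}; see \cite{seguret} for convex stochastic control. The closest of these to our setting is the dimension-free bound of Bonnans et al.\ \cite{bonnans}. Sampling $K$ trajectories in their manner gives an additive error of order $M^2/K$ per unit time, where $M$ is the rated power. This can exceed the optimal cost by any factor, and it does so when surges are rare and large. We obtain a relative error of order $1/K$ that involves no parameter of the loads or of the environment, and that holds on every sample path.

The third question is whether optimally staggered thresholds are close to optimal among all policies. We show that they can lose an unbounded factor, already in the Markov model of \cite{sxk}.

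To see why a universal bound is possible, consider air conditioners under an arbitrary policy, and let one further house follow the mean temperature of the colder half. As long as it follows freely, it draws at most twice the mean power of the population. It can be above the comfort limit only if the entire warmer half is. In that case half of the population is at full power, and the factor two holds again. Our upper bounds refine this comparison. Sorting and discarding the extreme group is the idea behind linear grouping in bin packing \cite{vega}. Randomizing a cut-off so as to equalize the bad cases is familiar from online algorithms \cite{karlin}.

The remainder of the paper is arranged as follows. Section~II gives the model and states the theorems. Section~III constructs the lockstep and group policies and describes their implementation. Section~IV proves the lower bounds and treats the Markov model. Section~V concludes.

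\section{Load dynamics, environment and cost criterion}

\subsection{Loads with a stochastic comfort limit}
An \emph{environment} consists of constants $M>0$, $\alpha\ge0$, $x_0\ge0$ and three progressively measurable processes on a filtered probability space. These are the ambient heating $h(t)\in[0,M]$, the wind power $W(t)\in[0,M]$ available to each load, and the upper comfort limit $\Theta(t)\ge0$. Their joint law is arbitrary, and the filtration may contain forecasts.

A load with temperature $x$ and progressively measurable power $P(t)\in[0,M]$ is \emph{admissible} if
\begin{align}
&\dot x=h-\alpha x-P,\quad x(0)=x_0,\quad x(t)\ge0, \label{dyn}\\
&P(t)=M\quad\text{for a.e. $t$ with } x(t)>\Theta(t). \label{force}
\end{align}
It draws $(P-W)^+$ from the grid. This is the accounting of \cite[Sec.~III]{sxk}. When $W\in\{0,M\}$ it is the same as pooling the wind. Pooling at intermediate levels is different, and is discussed in Section~\ref{sec:ext}.

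\subsection{Policies and their cost}
A \emph{share vector} $m=(m_1,\dots,m_n)$ has positive entries that sum to one. A \emph{policy} for $m$ is a list of admissible loads $(x_i,P_i)$, the $i$-th of which is copied by a fraction $m_i$ of the population. A policy may use random numbers drawn at time zero, independently of the environment. With $\gamma\ge0$ and $d(z)=\gamma(z^+)^2$, its mean power, grid power and discomfort are
\begin{gather*}
\bar P=\sum_i m_iP_i,\qquad G=\sum_i m_i(P_i-W)^+,\\
D=\sum_i m_i\,d(x_i-\Theta).
\end{gather*}
For a fixed exponent $p>1$, its cost is
\begin{equation}
\limsup_{T\to\infty}\frac1T\,\E\int_0^T\big(G(t)^p+D(t)\big)\,dt. \label{cost}
\end{equation}
For $p=2$ this is the normalized cost of \cite{sxk}. Our upper bounds are proved at each time separately. They therefore also hold for finite-horizon and discounted costs, and they use only that $d$ is nonnegative, convex and nondecreasing.

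Let $J(m)$ be the infimum of \eqref{cost} over policies for $m$, and write $J_N$ for $N$ equal shares. Thus $J_N$ is the centralized optimum for $N$ loads, and $J_1$ is the optimum over \emph{lockstep} policies, in which all loads behave identically. Let $J_\infty$ be the infimum of $J(m)$ over all share vectors. Clearly
\[
J_\infty\le J_N\le J_1 .
\]
Without \eqref{force}, averaging the loads would give $J_1=J_\infty$ by Jensen's inequality. All the gain from de-synchronization is therefore due to forced cooling.

\subsection{Two-level environments and threshold policies}
We call an environment \emph{two-level} if $\alpha=x_0=0$, $h$ is constant, $W\in\{0,M\}$, $\Theta$ takes two values $0<\Theta_1<\Theta_2$, and the filtration is generated by $W$ and $\Theta$. Periods with $W=0$ are called \emph{calm}. The \emph{Markov model} of \cite[Sec.~III]{sxk} is the case in which $p=2$ and $W$, $\Theta$ are independent stationary two-state Markov chains.

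In a \emph{threshold policy} \cite{sxk}, load $i$ has a fixed threshold $Z_i\in[0,\Theta_2]$. In wind it cools at full power to $0$ and stays there. In calm it draws nothing below $\min(Z_i,\Theta)$, draws $h$ at that temperature, and draws $M$ above $\Theta$.

\subsection{The value of de-synchronization}
Let $\beta\in(0,1)$ and $\rho$ be defined by
\begin{equation}
\beta^{p-1}(1+\beta)=1,\qquad \rho=1+\beta. \label{rho}
\end{equation}
For $p=2$, $\rho$ is the golden ratio and $\rho^2=(3+\sqrt5)/2$.

\begin{thm}\label{thm:lock}
(a) In every environment, and for every $N$,
\[
J_1\le\rho^pJ_\infty\le\rho^pJ_N .
\]
(b) For every $\gamma\ge0$ and $\epsilon>0$ there are a two-level environment and an $N$ such that $J_1>(\rho^p-\epsilon)J_N$.
\end{thm}

\begin{thm}\label{thm:groups}
(a) Fix an environment and a reference policy with any shares. Let $m$ be a share vector with largest entry $\mu$. There is a policy for $m$, computed causally from the reference, whose mean power, grid power and discomfort satisfy
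\begin{equation}
\bar P'\le(1+\mu)\bar P,\quad G'\le(1+\mu)G,\quad D'\le D \label{path}
\end{equation}
for a.e.\ $t$ on every sample path. In particular $J(m)\le(1+\mu)^pJ_\infty$, and for all $K$ and $N$,
\[
J_K\le(1+1/K)^pJ_N .
\]
(b) For $K$ equal shares, the factor $1+1/K$ in \eqref{path} cannot be lowered.

(c) Let $p=2$. For every $K$, $\gamma\ge0$ and $\epsilon>0$ there are a two-level environment and an $N$ such that $J(m)>(1+1/K-\epsilon)J_N$ for every share vector $m$ with $K$ entries.
\end{thm}

The environments in Theorems~\ref{thm:lock}(b) and \ref{thm:groups}(c) consist of independent cycles, and lie outside the Markov model. Within that model we have the following.

\begin{thm}\label{thm:markov}
Fix $\gamma\ge0$ in the Markov model.

(a) For every $\epsilon>0$ there are parameters for which $J_1>(2-\epsilon)J_2$.

(b) For every $C$ there are parameters for which every threshold policy, with any number of loads, costs more than $CJ_1$.
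\end{thm}

\section{Privacy respecting architecture using a few groups}

\subsection{Following a window of the sorted population}
Fix a reference policy $(x_i,P_i)_{i\le n}$ with shares $a_i$. For a \emph{rank} $u\in(0,1)$, counted from the warm end, put
\[
X(u,t)=\min\Big\{z:\sum_i a_i\ind\{x_i(t)>z\}\le u\Big\}.
\]
Let $Q(u,t)=P_i(t)$ for the first $i$ with $x_i(t)=X(u,t)$, and let $\Gamma=(Q-W)^+$. The share of loads above the limit is
\[
s(t)=\sum_i a_i\ind\{x_i(t)>\Theta(t)\}.
\]
The function $X$ is nonincreasing in $u$, and $X(u,t)>\Theta(t)$ exactly when $u<s(t)$.

\begin{lem}\label{lem:sort}
Each $X(u,\cdot)$ satisfies \eqref{dyn} with power $Q(u,\cdot)$. For a.e.\ $t$,
\begin{equation}
G=s(M-W)+\int_s^1\Gamma\,du,\quad D=\int_0^1d(X-\Theta)\,du. \label{split}
\end{equation}
\end{lem}

\begin{proof}
Since $|X(u,t)-X(u,t')|\le\max_i|x_i(t)-x_i(t')|$, each $X(u,\cdot)$ is locally Lipschitz. The derivative of an absolutely continuous function vanishes a.e.\ on its zero set. Hence for a.e.\ $t$ all the $x_i$ are differentiable, \eqref{dyn} and \eqref{force} hold, and loads at equal temperatures have equal derivatives and equal powers.

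Fix such a $t$. For $t'$ near $t$, continuity shows that $X(u,t')=x_j(t')$ for some $j$ with $x_j(t)=X(u,t)$. All these $x_j$ have the same derivative at $t$, so $\partial_tX=h-\alpha X-Q$. Moreover, for uniform $u$ the pair $(X,Q)$ has law $\sum_ia_i\delta_{(x_i,P_i)}$, and $Q=M$ for $u<s$. This gives \eqref{split}.
\end{proof}

An average of sorted trajectories obeys \eqref{dyn}, but it may violate \eqref{force}. The next lemma repairs this using Skorokhod's reflection formula.

\begin{lem}\label{lem:follow}
Let $\sigma\in(0,1)$, and let $w$ be a probability density on $(0,1)$ that vanishes on $(0,\sigma)$. There is an admissible load $(y,R)$, computed causally from the reference, such that for a.e.\ $t$
\begin{align}
(R-W)^+&\le\begin{cases}M-W&\text{if }\sigma<s,\\[1mm]
\int_s^1w\,\Gamma\,du&\text{if }\sigma\ge s,\end{cases} \label{fpow}\\
d(y-\Theta)&\le\int_0^1w\,d(X-\Theta)\,du. \label{fdis}
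\end{align}
\end{lem}

\begin{proof}
Put $\bar x=\int wX\,du$ and $q=\int wQ\,du$. By Lemma~\ref{lem:sort}, $\bar x$ satisfies \eqref{dyn} with power $q$. Let $\hat R=M$ when $\sigma<s$, and $\hat R=q$ otherwise. Define
\begin{gather*}
V(t)=x_0+\int_0^te^{\alpha v}\big(h(v)-\hat R(v)\big)\,dv,\\
\Lambda(t)=\max_{v\le t}\,(-V(v))^+,\qquad y=e^{-\alpha t}(V+\Lambda)\ge0 .
\end{gather*}
The function $\Lambda$ is locally Lipschitz, nondecreasing, and constant on every interval where $y>0$. Thus $y$ satisfies \eqref{dyn} with power $R=\hat R-e^{-\alpha t}\dot\Lambda\le\hat R$. Where $y>0$ we have $R=\hat R$. Almost everywhere on $\{y=0\}$ we have $\dot y=0$, so $R=h$. Hence $R$ is causal and lies in $[0,M]$.

The function
\[
e^{\alpha t}\bar x(t)-V(t)=\int_0^te^{\alpha v}(\hat R-q)\,dv
\]
is nonnegative and nondecreasing. It is at least $-V$ because $\bar x\ge0$. It is therefore at least $\Lambda$, which means that $y\le\bar x$.

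Suppose that $y(t)>\Theta(t)$. Then $\bar x>\Theta$, so $X(u,t)>\Theta$ for some $u>\sigma$, and thus $\sigma<s$. Also $y>0$, so $R=\hat R=M$. This proves \eqref{force}. Finally, \eqref{fpow} and \eqref{fdis} follow from $R\le\hat R$, $y\le\bar x$ and Jensen's inequality.
\end{proof}

\subsection{Evaluation of the lockstep policy}
The choice of window in Lemma~\ref{lem:follow} involves a trade-off. If $\sigma$ is small, the new load is sent to full power when few reference loads are. If $\sigma$ is large, then $w$ is large and magnifies the power of the ranks it covers. A random window balances the two effects.

\begin{lem}\label{lem:window}
There is a random pair $(\sigma,w)$ as in Lemma~\ref{lem:follow} such that, for all $s\in[0,1]$ and $u\in(0,1)$,
\begin{equation}
\Prob(\sigma<s)\le(\rho s)^p,\qquad \E\,w(u)^p=\rho^p. \label{window}
\end{equation}
\end{lem}

\begin{proof}
Define a decreasing $C^1$ bijection $S:[0,\infty)\to(0,1]$ by
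\begin{equation}
S(v)=\begin{cases}1-\beta v/\rho&\text{for }v\le1,\\ v^{-\beta}/\rho&\text{for }v\ge1.\end{cases} \label{S}
\end{equation}
With $\bar v=\max(1,v)$ we have $|S'(v)|=(\beta/\rho)\bar v^{-\rho}$. Let $B\ge1$ be a random variable with $\Prob(B>b)=b^{-\beta p}$ for $b\ge1$, and set
\[
\sigma=S(B),\qquad w(S(v))=\frac{\ind\{v<B\}}{B\,|S'(v)|}.
\]
Then $w$ vanishes on $(0,\sigma)$, and the substitution $u=S(v)$ gives $\int w\,du=1$. Since $\sigma=B^{-\beta}/\rho$, we have $\Prob(\sigma<s)=\min\{1,(\rho s)^p\}$. Next,
\[
\E\big[B^{-p}\ind\{B>v\}\big]=\int_{\bar v}^\infty\beta p\,b^{-\rho p-1}db=\frac\beta\rho\,\bar v^{-\rho p}.
\]
Dividing by $|S'(v)|^p$ gives $\E\,w(S(v))^p=(\rho/\beta)^{p-1}$. By \eqref{rho} this equals $\rho^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lock}(a)]
Take any reference policy. Draw $B$ once, independently of everything else, and let the whole population copy the load $(y,R)$ of Lemma~\ref{lem:follow} for the resulting window. Fix a sample path of the environment and the reference, and let $\|\cdot\|$ be the $L^p$ norm with respect to $B$. By Fubini's theorem, for a.e.\ $t$ the bounds \eqref{fpow} and \eqref{fdis} hold for almost every $B$. Minkowski's inequality, \eqref{window} and \eqref{split} give
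\begin{align}
\|(R-W)^+\|&\le(M-W)\,\Prob(\sigma<s)^{1/p}+\int_s^1\|w(u)\|\,\Gamma\,du\nonumber\\
&\le\rho s(M-W)+\rho\int_s^1\Gamma\,du=\rho\,G. \label{norm}
\end{align}
Since $\E\,w(u)\le\rho$, the mean over $B$ of the discomfort is at most $\rho D$. The expected running cost is thus at most $\rho^p(G^p+D)$. Integrating, and taking the infimum over reference policies, gives $J_1\le\rho^pJ_\infty$.
\end{proof}

For a finite-horizon or discounted cost, some fixed value of $B$ does at least as well as the mean, so $B$ need not be random.

\subsection{Finitely many groups}
\begin{proof}[Proof of Theorem~\ref{thm:groups}(a)]
Let $m$ have $K$ entries. Put $F_j=m_1+\dots+m_j$ and
\[
u_j=\frac{F_j+\mu}{1+\mu},\qquad j=0,\dots,K .
\]
Group $j$ uses Lemma~\ref{lem:follow} with $\sigma=u_{j-1}$ and the uniform density on $(u_{j-1},u_j)$, whose height is $(1+\mu)/m_j$. No group follows the warmest ranks $(0,u_0)$.

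At a given time, let $k$ be the number of groups with $u_{j-1}<s$. If $k\ge1$, their total share is
\[
F_k\le F_{k-1}+\mu=(1+\mu)u_{k-1}<(1+\mu)s .
\]
The other groups have disjoint windows inside $(s,1)$. Summing \eqref{fpow} with weights $m_j$ therefore gives
\[
G'\le(1+\mu)\Big[s(M-W)+\int_s^1\Gamma\,du\Big]=(1+\mu)G .
\]
The construction does not involve $W$, so the same computation with $W$ replaced by $0$ gives $\bar P'\le(1+\mu)\bar P$. By \eqref{fdis} and $1+\mu=1/(1-u_0)$,
\[
D'\le\frac1{1-u_0}\int_{u_0}^1d(X-\Theta)\,du\le D,
\]
where the last step holds because the integrand is nonincreasing in $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}(b)]
Let $\alpha=h=W=0$ and $M=x_0=1$. Let $\Theta=1$ before time $K$ and $\Theta=0$ from then on. In the reference, $K+1$ equal loads cool to $0$ one after another, load $i$ during $[i-1,i]$. This is admissible, and $G=\bar P\le1/(K+1)$.

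Now take any policy for $K$ equal groups. If some group is above $0$ at time $K$, then \eqref{force} gives $\bar P'\ge1/K$ on an interval. Otherwise $\int_0^K\bar P'dt=1$. In both cases $G'=\bar P'\ge1/K$ on a set of positive measure.
\end{proof}

\subsection{Implementation and the continuum limit}
Split $N\ge K$ loads into $K$ groups whose sizes differ by at most one. Then $\mu\le2/K$, and $J(m)\le(1+2/K)^pJ_N$. The reference policy is needed only to prove this inequality. In practice the aggregator solves the problem $J(m)$ directly. For a finite-state Markov environment this is a control problem with $K$ continuous state variables, however large $N$ is. For fixed $p$, relative error $\epsilon$ needs $K=O(1/\epsilon)$, and a single state variable already gives the factor $\rho^p$.

The solution fits the architecture of \cite{sxk} whenever the filtration is generated by the common comfort limit and public signals. The aggregator gives each load the $K$-group control law, any shared random number, and a group label. Afterwards it broadcasts only the public signals, which in the Markov model means the wind state. A load reads $\Theta$ from its own thermostat, integrates the $K$ group temperatures, and applies the power of its own group. It transmits nothing.

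Taking $K=N$ in Theorem~\ref{thm:groups}(a) also controls the continuum limit:
\[
J_\infty\le J_N\le(1+1/N)^pJ_\infty .
\]
On sample paths the statement is $N\bar P'\le(N+1)\bar P$. The indivisibility of loads thus costs no more than adding one load to a perfectly divisible population.

\subsection{Extensions to non-homogeneous loads and pooled wind}\label{sec:ext}
Suppose that there are finitely many classes of loads with population shares $\lambda_k$. Each class has its own constants and its own processes $h$, $W$, $\Theta$, with arbitrary dependence between classes. The running cost is $(\sum_k\lambda_kG_k)^p+\sum_k\lambda_kD_k$. Apply the constructions above within each class. The bounds \eqref{path} add directly, and the bounds \eqref{norm} add by Minkowski's inequality. Hence lockstep within each class loses at most a factor $\rho^p$, and $K$ equal groups per class lose at most $(1+1/K)^p$. These policies use the same information as the reference. If the comfort limits of the classes are not public, they may require messages between classes.

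Suppose instead that wind of intermediate strength is pooled, so that the grid supplies $(\bar P-W)^+$. Then \eqref{path} gives
\[
\big(\bar P'-(1+\mu)W\big)^+\le(1+\mu)(\bar P-W)^+ .
\]
The guarantee for groups therefore survives if the wind supply is enlarged by the factor $1+\mu$. Without such an enlargement no pathwise or finite-horizon ratio bound is possible. In the example for Theorem~\ref{thm:groups}(b) with pooled wind $W=1/(K+1)$, the reference needs no grid power, while $K$ equal groups do.

\section{Worst-case environments and the Markov model}

\subsection{Reduction to a deterministic cooling problem}
Fix $T>0$ and a bounded measurable $g:[0,T]\to[0,\infty)$, and write $\|g\|_1=\int_0^Tg\,dt$. For a share vector $m$, let
\begin{equation}
A(m)=\inf\int_0^T\Big[\Big(\sum_jm_jP_j\Big)^p+g\,n^p\Big]dt. \label{A}
\end{equation}
The infimum is over deterministic functions $P_j\ge0$, and
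\[
n(t)=\sum_jm_j\ind\Big\{\int_0^tP_j\,dv<1\Big\}
\]
is the share that has not yet completed one unit of cooling. Taking $P_j=0$ shows that $A(m)\le\|g\|_1$.

\begin{lem}\label{lem:reduce}
Fix $\gamma\ge0$. Let $S:[0,\infty)\to(0,1]$ be a decreasing $C^1$ bijection with bounded derivative. There are two-level environments indexed by small $\eta>0$, and constants $\kappa_\eta>0$, such that as $\eta\to0$,
\begin{align}
\kappa_\eta J(m)&\ge A(m)-o(1)\quad\text{uniformly in }m, \label{low}\\
\limsup_{N\to\infty}\kappa_\eta J_N&\le\int_0^T\big(|S'|^p+gS^p\big)\,dt+o(1). \label{up}
\end{align}
\end{lem}

\begin{proof}
\emph{The environment.} Set
\begin{gather*}
h=\Theta_1=\eta,\qquad \Theta_2=2,\qquad M=\eta^{-2/(p-1)},\\
\delta=\eta/M,\qquad \nu=\eta^{3p}.
\end{gather*}
Then $M\delta=\eta$ and $M^p\delta=1/\eta$. Time is divided into independent cycles, each with a local time running from $-1/\eta$ to $T+2$. Let $\kappa_\eta$ be the cycle length divided by $\nu$.

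Every cycle is calm until local time $0$. With probability $1-\nu$ the wind returns at time $0$. With probability $\nu$ the calm is prolonged. Given a prolonged calm, a \emph{drop} starts at a time $\tau\in[0,T]$ with density $\eta g(\tau)$, and with the remaining probability $1-\eta\|g\|_1$ there is no drop. If there is a drop, then $\Theta=\Theta_1$ on $[\tau,\tau+\delta)$ and the wind returns at $\tau+\delta$. Otherwise it returns at $T$. Once back, the wind lasts to the end of the cycle. Outside drops, $\Theta=\Theta_2$.

\emph{Proof of \eqref{low}.} Take any policy for $m$, and condition on its random numbers and on all earlier cycles. As long as the calm continues without a drop, only one history is possible. The powers along it are therefore deterministic functions $P_j$ on $[-1/\eta,T)$. Let $e_j=\int_{-1/\eta}^0P_j\,dt$.

If $\sum_jm_je_j\ge\eta^2$, Jensen's inequality shows that the cost before time $0$ is at least $\eta^{3p-1}=\nu/\eta$. For small $\eta$ this exceeds $\nu A(m)$.

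Otherwise the groups with $e_j>\eta$ have total share at most $\eta$. Put $\tilde P_j=P_j/(1-3\eta)$ on $[0,T]$, and let $\tilde n$ be the corresponding function in \eqref{A}. A group with $e_j\le\eta$ and $\int_0^\tau\tilde P_j\,dt<1$ satisfies
\[
x_j(\tau)\ge1-e_j-\int_0^\tau P_j\,dt>2\eta .
\]
Its temperature falls by at most $M\delta=\eta$ during a drop, so it runs at full power throughout. A drop at $\tau$ thus costs at least
\[
M^p\delta\,\big((\tilde n(\tau)-\eta)^+\big)^p\ge\big(\tilde n(\tau)^p-p\eta\big)/\eta .
\]
Adding the cost of a prolonged calm without a drop, the expected cost of the cycle divided by $\nu$ is at least
\begin{multline*}
(1-\eta\|g\|_1)(1-3\eta)^p\int_0^T\Big(\sum_jm_j\tilde P_j\Big)^pdt\\
+\int_0^Tg\,\tilde n^p\,dt-p\eta\|g\|_1 .
\end{multline*}
Since $A(m)\le\|g\|_1$, this is at least $A(m)-o(1)$, uniformly in $m$ and in the policy. Summing over cycles proves \eqref{low}.

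\emph{Proof of \eqref{up}.} Let $t_i=S^{-1}(i/N)$ for $i=1,\dots,N$. In each cycle, load $i$ draws nothing until local time $t_i$, the start of a drop, or the return of the wind, whichever comes first. It then runs at full power until it reaches $0$, and stays there until the cycle ends. For small $\eta$ its temperature never exceeds $1+\eta T<2$, so it is admissible. Its run at full power lasts at most
\[
\Delta=(1+\eta T)/(M-\eta)\le1,
\]
so every cycle starts with all loads at $0$. Only cycles with a prolonged calm have a cost.

Extend $S$ by $1$ to negative arguments. As $N\to\infty$, the share of loads with $t_i>t$ tends to $S(t)$, uniformly in $t$. In this limit, the grid power at a time $t\ge0$ before any drop is at most $\eta+M(S(t-\Delta)-S(t))$. During a drop at $\tau$ it is at most $\eta+MS(\tau-\Delta)$, and the total discomfort is at most $4\gamma\delta$. Therefore
\begin{multline*}
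\limsup_{N\to\infty}\kappa_\eta J_N\le\int_0^T\big[\eta+M(S(t-\Delta)-S(t))\big]^pdt\\
+\int_0^Tg(t)\big[\eta/M+S(t-\Delta)\big]^pdt+4\gamma\delta\eta\|g\|_1 .
\end{multline*}
As $\eta\to0$ we have $\Delta\to0$ and $M\Delta\to1$. Bounded convergence gives \eqref{up}.
\end{proof}

\subsection{Sharpness of the bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lock}(b)]
Let $T>1$ and $g(t)=(p-1)t^{-p}\ind\{t\ge1\}$. Consider \eqref{A} with a single group. If the group does not complete its cooling by time $T$, it pays at least $\|g\|_1=1-T^{1-p}$. If it completes it at time $b$, then by Jensen's inequality it pays at least
\[
b^{1-p}+(1-b^{1-p})^+\ge1 .
\]
Hence $A(1)\ge1-T^{1-p}$.

Now take $S$ from \eqref{S}. Using $\beta^p\rho=\beta$, we find
\begin{align*}
\int_0^\infty|S'|^pdt&=\Big(\frac\beta\rho\Big)^p\frac{\rho p}{\rho p-1}=\rho^{-p}\frac{\beta p}{\rho p-1},\\
\int_1^\infty(p-1)t^{-p}S^p\,dt&=\rho^{-p}\frac{p-1}{\rho p-1}.
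\end{align*}
These sum to $\rho^{-p}$, because $\beta p+p=\rho p$. The claim follows from Lemma~\ref{lem:reduce} on taking $T$ large, then $\eta$ small, then $N$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}(c)]
Let $g=1$ and $S(t)=e^{-t}$. The integral in \eqref{up} is then at most $1$. By Lemma~\ref{lem:reduce} it suffices to show that $A(m)\ge1+1/K-4/T$ whenever $m$ has $K$ entries.

We need only consider functions $P_j$ whose cost in \eqref{A} is at most $2$. Since $n$ is nonincreasing, these have $n(T)^2\le2/T$. Number the groups in order of completion, with those unfinished at time $T$ placed last. Until group $j$ finishes, $n\ge\sum_{i\ge j}m_i$. Hence the cost is at least
\begin{align*}
2\int_0^Tn\sum_jm_jP_j\,dt&\ge2\sum_{j\text{ finished}}m_j\sum_{i\ge j}m_i\\
&\ge1+\sum_jm_j^2-2n(T)^2 .
\end{align*}
As $\sum_jm_j^2\ge1/K$, the claim follows.
\end{proof}

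\subsection{Binary Markov wind and comfort settings}
In this subsection $h=1$, and the wind switches at rate $1$ in each direction. We use an auxiliary process $\xi$ on $[0,L]$, started at $0$. It falls at speed $1$ in wind, rises at speed $v\in(0,1]$ in calm, and waits at an endpoint until the wind changes. Its stationary law is found as in \cite[Lemma~1]{sxk}.

\begin{lem}\label{lem:xi}
The long-run fraction of time during which it is calm and $\xi=L$ is at most $e^{-(1-v)L}$. For $v=1$ it equals $1/(2L+2)$.
\end{lem}

\begin{proof}
Let $\theta=1/v-1\ge1-v$. Take the density $f_0=ae^{-\theta x}/v$ in calm and $f_1=ae^{-\theta x}$ in wind. Add an atom $a$ at $0$ in wind and an atom $ae^{-\theta L}$ at $L$ in calm. The interior balance equations $vf_0'=f_1-f_0=f_1'$ hold, and each atom equals the flux into it and the flux out of it. After normalization this law is stationary. It gives the long-run averages, since the process regenerates whenever it reaches $0$. Clearly $a\le1$, and $a=1/(2L+2)$ when $v=1$.
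\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}(a)]
Let $M\ge2$, $\Theta_1=1/M$, $\Theta_2=\sqrt M$, $\pi=M^{-2}$ and $r=M^5$. The comfort limit falls at rate $r\pi$ and rises at rate $r(1-\pi)$. Write $I=\ind\{W=0\}$ and $H=\ind\{\Theta=\Theta_1\}$, so that $\E I=1/2$ and $\E H=\pi$.

For two loads, use the thresholds $0$ and $\Theta_2$. In calm the first load draws $1$. The second draws at most $M$ when $H=1$. When $H=0$ it draws $1$ at $\Theta_2$ and nothing below. Its temperature never exceeds $\xi$, taken with $v=1$ and $L=\Theta_2$. By Lemma~\ref{lem:xi},
\[
J_2\le\frac18+\frac{\pi(1+M)^2}{8}+\frac1{2\sqrt M+2}+\gamma\pi M .
\]
The right side tends to $1/4$ as $M\to\infty$.

Now let $(x,P)$ be any lockstep policy. Define
\[
\chi(x)=\min\{1,(Mx-1)^+\},\quad\Psi(x)=\int_0^x(1-\chi(z))\,dz,
\]
so that $0\le\Psi\le2/M$. By \eqref{force}, $\chi P^2\ge\chi HM^2$. Also $P^2\ge2P-1=1-2\dot x$. Multiplying the latter by $1-\chi$ and adding gives
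\begin{equation}
G^2=IP^2\ge I-2I\frac{d}{dt}\Psi(x)+M^2\chi(x)I(H-\pi). \label{sub}
\end{equation}
The first term has mean $1/2$. The second integrates to at least $-4/M$ over each calm period, and calm periods start at mean rate $1/2$.

For the third term, consider the process $\chi(x)IH$, which lies in $[0,1]$. It is a martingale plus the time integral of
\[
IH\frac{d}{dt}\chi(x)+\chi(x)(1-2I)H-r\,\chi(x)I(H-\pi).
\]
Since $|\dot x|\le M$, we have $|\frac d{dt}\chi(x)|\le M^2$. Taking expectations,
\[
\limsup_{T\to\infty}\Big|\frac1T\,\E\int_0^T\chi(x)I(H-\pi)\,dt\Big|\le\frac{M^2+1}{r}.
\]
With \eqref{sub} this yields $J_1\ge1/2-2/M-(M^2+1)/M^3$. The right side tends to $1/2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}(b)]
Let $M=2$, $\Theta_1=L>1$ and $\Theta_2=2L$, and let the comfort limit switch at rate $1$ in each direction. Take $\xi$ with $v=1$. For a load with threshold $Z$, put $z=\min(Z,L)$. We claim that
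\[
x\ge\xi-(L-z)\quad\text{at all times.}
\]
This holds at time $0$. Wherever it fails, $x<z$ and $\xi>0$. There we have $\dot x=1\ge\dot\xi$ in calm, and $\dot x\ge-1=\dot\xi$ in wind. A deficit can therefore never arise.

Consequently, when it is calm, $\xi=L$ and $\Theta=L$, every load has $x\ge\min(Z,\Theta)$ and draws at least $1$ from the grid. The process $\xi$ depends only on the wind, which is independent of $\Theta$. By Lemma~\ref{lem:xi}, every threshold policy therefore costs at least $1/(4L+4)$.

Compare this with the following lockstep policy. In wind it cools at full power to $0$ and stays there. In calm it draws $q=(2\ln L)/L<1$ until it reaches $L$, and then draws $1$. Its temperature is the process $\xi$ with $v=1-q$, so it never exceeds the comfort limit. By Lemma~\ref{lem:xi},
\[
J_1\le q^2+e^{-qL}=\frac{4\ln^2L+1}{L^2}.
\]
The ratio of the two bounds tends to infinity with $L$.
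\end{proof}

This does not conflict with \cite{sxk}, where thresholds are optimized within their own class. The loss arises because a threshold load draws no grid power until it reaches its limit, and then must draw the full holding power. A small steady draw beforehand makes that event much rarer.

\section{Conclusion}
We have studied identical first-order thermal loads with adjustable power and per-load wind, which must cool at full power above a common random comfort limit. For the quadratic cost, de-synchronization can reduce the optimal cost by a factor of at most $(3+\sqrt5)/2$, and this is exact over general environments. A number of groups of order $1/\epsilon$ is sufficient, and in the worst case necessary, to come within relative error $\epsilon$ of the centralized optimum for every population size. Group policies need no messages from the loads. Threshold policies share that advantage, but admit no such guarantee.

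Some questions remain. In the two-state Markov model we have located the supremum of the gain only between $2$ and $(3+\sqrt5)/2$. For $K\ge2$ groups and the quadratic cost, the worst-case ratio lies between $1+1/K$ and $(1+1/K)^2$. Our constructions also rely on a scalar temperature and on fractional power, so they do not cover higher-order building models or compressors with minimum on and off times.

\end{document}
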